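# Exact oracle inequalities for hazard rate estimation under right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a hazard rate from right censored data by combining least-squares estimators built on a collection of linear models. For the usual nested collections, we obtain an estimator without tuning parameter whose risk exceeds that of the best least-squares estimator, computed on the whole sample, by $O(1/n)$. Both the bias and the variance appear with constant 1, and the remainder involves neither the dimension of the best model nor the number of models. For an arbitrary finite collection, the only additional cost is proportional to the weight of the model divided by $n$. This cost is necessary, and no rule that selects a single model satisfies such a bound. A version on the half-line is also given.

**Keywords** Hazard · Censoring · Aggregation · Exact oracle inequality

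## 1 Introduction

A lifetime is right censored when follow-up may stop before it ends. For independent samples of lifetimes $(X_i)_{i\le n}$ and censoring times $(C_i)_{i\le n}$, the data are
$$O_i=(T_i,\delta_i),\qquad T_i=\min(X_i,C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le C_i\}}.$$
The function to be estimated is the hazard rate $\lambda=f_X/\bar F_X$, where $f_X$ and $\bar F_X$ are the density and the survival function of $X_1$.

Two lines of work are relevant here. The first concerns adaptive estimation of $\lambda$. After the projection methods of Brunel and Comte (2005) and Reynaud-Bouret (2006), Plancade (2011) minimised a regression-type contrast on linear models $S_m$ of dimension $D_m$, and selected one of the resulting estimators $\hat\lambda_m$. For the $L^2$ norm weighted by $P[T_1\ge x]$, her main theorem has the form
$$\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le C\min_m\Big\{\inf_{t\in S_m}\|t-\lambda\|^2+\mathrm{pen}(m)\Big\}+\frac{C'}n, \tag{1}$$
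where $\mathrm{pen}(m)$ is an upper bound of order $D_m/n$ for the variance. Comte et al. (2011) prove a bound of this type with covariates, and Gaïffas and Guilloux (2009) study exponential weights for the same contrast. Brunel and Comte (2021) extend the risk bounds for $\hat\lambda_m$ to non compactly supported bases. In another direction, Efromovich (2016, 2024) obtains asymptotically sharp minimax estimators over smoothness classes. An inequality such as Eq. 1 gives the right rate, but it allows adaptation to cost a multiple of the optimal risk.

The second line of work compares an estimator with the actual risk of the best candidate. In density estimation, Arlot and Lerasle (2016) obtain the leading constant $1+\epsilon$ for cross-validation, with a remainder that blows up as $\epsilon\to0$. In the Gaussian mean model, the constant 1 is attained with an additive remainder logarithmic in the number of candidates (Leung and Barron 2006; Bellec 2018). Bellec and Yang (2020) remove this logarithm for the ordered smoothers of Kneip (1994). These results concern estimators that are linear in the data, with a known norm and a homogeneous noise.

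Under censoring, the norm is unknown, the Gram matrices are random and depend on the observed deaths, and the noise level depends on $\lambda$. We show that an exact inequality holds nevertheless. For nested models, we build an estimator such that
$$\mathbb E\|\hat\lambda-\lambda\|^2\le \min_m\mathbb E\|\hat\lambda_m-\lambda\|^2+\frac{C'}n. \tag{2}$$
For arbitrary models with weights $\Delta_m$, a term of order $\Delta_m/n$ is added inside the minimum. No condition on the dimensions or on the sup-norms of the models is then required. To our knowledge, no inequality of this kind has been published for censored data.

The construction borrows three known devices:

- averaging over half-samples (Bühlmann and Yu 2002), which we balance as in McCarthy (1969);
- $Q$-aggregation (Rigollet 2012; Dai et al. 2012);
- truncated pairwise comparisons, in the spirit of Audibert and Catoni (2011) and Birgé (2014).

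The main new step shows that the error made by validating on half-samples is absorbed by the gain from mixing the averaged estimators.

Section 2 gives the framework. Section 3 defines the estimators and states the main theorem, and Sect. 4 removes the unknown quantities. Section 5 contains examples and lower bounds. The proofs of the theorems are in Sects. 6 and 7, and Sect. 8 collects the probability inequalities.

## 2 Framework, assumptions and notations

### 2.1 Framework

The $X_i$ are i.i.d., non negative and have a density. The $C_i$ are i.i.d., non negative and independent of the $X_i$, with an arbitrary distribution. We take $n=2k$ even (otherwise one observation is discarded). Let $F(x)=P[T_1\ge x]$. Except in Theorem 3, $\lambda$ is estimated on $A=[0,a]$ under the following assumption.

$\mathbf A_{\rm frame}$: $F_0=F(a)>0$ and $\nu=\operatorname{ess\,sup}_A\lambda\in(0,\infty)$.

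### 2.2 Notations

Functions on $A$ are extended by 0. Let $Y_i(x)=\mathbb 1_{\{T_i\ge x\}}$, $F_n=n^{-1}\sum_iY_i$, and
$$\langle s,t\rangle=\int_A stF\,dx,\qquad \|t\|^2=\langle t,t\rangle,\qquad \|t\|_n^2=\int_At^2F_n\,dx .$$
Thus $\|\cdot\|$ is the weighted norm of Eq. 1. The observed deaths have subdensity $\lambda F$, and $\exp(-\int_A\lambda)\ge F_0$. Hence
$$\mathbb E[\delta_1t(T_1)]=\langle t,\lambda\rangle,\qquad \|\lambda\|^2\le\nu,\qquad \int_A\lambda^2dx\le\nu\ln(1/F_0). \tag{3}$$
We write $[t]_\kappa=\max(-\kappa,\min(t,\kappa))$, with $[t]_\infty=t$. The letters $C,c$ stand for positive numerical constants whose values may vary, and $c_0$ for a fixed, sufficiently large numerical constant.

### 2.3 Collections of models

Let $(S_m)_{m\in J}$ be a finite collection, which may depend on $n$. Each $S_m$ is spanned by $D_m$ Borel functions that are linearly independent in $L^2(A)$. We always add $S_0=\{0\}$ to the collection. Let $P_m$ be the orthogonal projection on $S_m$ and $(\phi^m_l)_l$ an orthonormal basis of $S_m$, both for $\langle\cdot,\cdot\rangle$. Set $\lambda_m=P_m\lambda$, $d_m=\|\lambda-\lambda_m\|$ and
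$$\Phi_m(x)=\sum_l\phi_l^m(x)^2=\sup_{t\in S_m\setminus\{0\}}\frac{t(x)^2}{\|t\|^2},\qquad \Psi_m(x)=\sup_{t\in S_m\setminus\{0\}}\frac{t(x)^2}{\int_At^2},$$
with $\Phi_0=\Psi_0=0$. The function $\Psi_m$ is known, and $\Psi_m\le\Phi_m\le\Psi_m/F_0$. Let
$$\Psi^*=\max_m\sup_A\Psi_m\in[0,\infty],\qquad \mathsf B(L,p)=\max\Big(L,\frac{\min(L,\Psi^*/n)}p\Big).$$
We consider two situations.

$\mathbf A^{(1)}_{\rm mod}$: the models are nested, $S_0\subset S_1\subset\dots\subset S_{\bar m}$, and $\Psi^*<\infty$. We set $\Delta_m=0$ and $B_1=\max(\nu,\Psi^*/(nF_0))$.

$\mathbf A^{(2)}_{\rm mod}$: the models are arbitrary, with weights such that $\Delta_0=1$ and $\sum_me^{-\Delta_m}\le1$. We set $B_2=\mathsf B(\nu,F_0)$.

*Remark 1* The second situation puts no restriction on the models, and $B_2\le\nu/F_0$ always holds. Under either set of assumptions of Plancade (2011), $\Psi^*\le K^2n/\ln^2n$ for a constant $K$, so that $B_1=B_2=\nu$ for large $n$.

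## 3 Theoretical estimators

### 3.1 Non adaptive estimators

The least-squares estimator on $S_m$ is
$$\hat\lambda_m=\arg\min_{t\in S_m}\Big\{\|t\|_n^2-\frac2n\sum_{i=1}^n\delta_it(T_i)\Big\}$$
if $F_n(a)>0$, and 0 otherwise. The corresponding bias-variance sum is
$$R_m=d_m^2+\frac{V_m}n,\qquad V_m=\sum_l\operatorname{Var}\Big(\delta_1\phi^m_l(T_1)-\int_0^{T_1}\phi_l^m\lambda_m\,dx\Big).$$
We check in Sect. 6.4 that
$$V_m\le2\min\big(\nu D_m,\ \sup\nolimits_A\Phi_m\big)+2d_m^2/F_0. \tag{4}$$

We now define a version of $\hat\lambda_m$ that can be validated on independent data. Keep $k$ columns of a Hadamard matrix of order $2^r$, where $k\le2^r<2k$. Let $\Sigma$ be the list of the resulting rows and of their opposites, and $\operatorname{av}_\sigma$ the average over this list. Then $|\Sigma|<2n$ and
$$\operatorname{av}_\sigma\sigma_i=0,\qquad \operatorname{av}_\sigma\sigma_i\sigma_{i'}=\mathbb 1_{\{i=i'\}}. \tag{5}$$
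For $i\le k$, the half-sample $I(\sigma)$ contains $2i$ if $\sigma_i=1$, and $2i-1$ otherwise. Its complement is $I(-\sigma)$. Put
$$F_\sigma=\frac1k\sum_{i\in I(\sigma)}Y_i,\qquad \|t\|_\sigma^2=\int_At^2F_\sigma\,dx,\qquad N_\sigma(t)=\frac1k\sum_{i\in I(\sigma)}\delta_it(T_i).$$
Given Borel sets $A_m\subset A$, define
$$f_m^\sigma=\arg\min_{t\in S_m}\big\{\|t\|^2_\sigma-2N_\sigma(t\mathbb 1_{A_m})\big\},\qquad f_m=\operatorname{av}_\sigma f_m^\sigma,$$
with $f^\sigma_m=0$ if $F_\sigma(a)=0$. Halving the sample doubles the variance, and averaging removes this loss. The sets $A_m$ serve to discard deaths that have a very large leverage.

### 3.2 Adaptive estimators

Given $\kappa\in(0,\infty]$ and a penalty, two models are compared through the antisymmetric statistic
$$\Theta(m,m')=\|f_m\|_n^2-\|f_{m'}\|_n^2-2\operatorname{av}_\sigma N_{-\sigma}\big([f_m^\sigma-f_{m'}^\sigma]_\kappa\big)+\mathrm{pen}(m)-\mathrm{pen}(m').$$
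For a probability vector $\theta$ on $J$, let $f_\theta=\sum_m\theta_mf_m$ and
$$G(\theta,m')=\sum_m\theta_m\Theta(m,m')+\frac12\|f_\theta-f_{m'}\|_n^2-\frac12\sum_m\theta_m\|f_m-f_\theta\|_n^2 .$$
The function $G(\cdot,m')$ is convex, and $\sum_{m'}\theta_{m'}G(\theta,m')=0$. The minimax theorem gives
$$\min_\theta\max_{m'}G(\theta,m')=\max_{\theta'}\min_\theta\sum_{m'}\theta'_{m'}G(\theta,m')\le0 .$$
Our estimator is $f_{\hat\theta}$, where $\hat\theta$ is any measurable solution of
$$G(\hat\theta,m')\le0\quad\text{for all }m'\in J. \tag{6}$$

Under $\mathbf A^{(1)}_{\rm mod}$, we take $A_m=A$, $\kappa=\infty$ and $\mathrm{pen}=0$, and call the estimator $\hat\lambda^{(1)}$. It involves no unknown quantity. It can be computed by minimising over the simplex the convex quadratic function
$$\frac12\|f_\theta\|_n^2+\sum_m\theta_m\Big\{\frac12\|f_m\|_n^2-2\operatorname{av}_\sigma N_{-\sigma}(f_m^\sigma)\Big\},$$
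whose derivative at $\theta$ towards the vertex $m'$ is $-G(\theta,m')$.

Under $\mathbf A^{(2)}_{\rm mod}$, we take
$$A_m=\{\Psi_m\le nL\},\qquad\kappa=2000B,\qquad \mathrm{pen}(m)=10^4B\Delta_m/n, \tag{7}$$
with $L=8\nu$ and $B=\mathsf B(L,F_0)$, and call the estimator $\hat\lambda^{(2)}$. These numerical constants are not optimised.

### 3.3 Result

**Theorem 1** *Let $j=1$ or $2$. Assume $\mathbf A_{\rm frame}$, $\mathbf A^{(j)}_{\rm mod}$ and $nF_0\ge c_0\ln n$. Then*
$$\mathbb E\|\hat\lambda^{(j)}-\lambda\|^2\le\min_{m\in J}\Big\{\mathbb E\|\hat\lambda_m-\lambda\|^2+C\frac{B_j\Delta_m}n\Big\}+\frac Cn\Big(B_j+\frac\nu{F_0}\Big), \tag{8}$$
*where $C$ is a numerical constant. The same bound holds with $R_m$ in place of $\mathbb E\|\hat\lambda_m-\lambda\|^2$. Moreover,*
$$\mathbb E\|\hat\lambda^{(j)}-\lambda\|^2\le\min_{m\in J}\Big\{\Big(1+\frac C{nF_0}\Big)R_m+C\frac{B_j\Delta_m}n\Big\}+\frac Cn\Big(B_j+\nu\ln\frac1{F_0}\Big). \tag{9}$$

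*Comments*

1. For $j=1$ the weights vanish, so Eq. 8 gives Eq. 2 as soon as $\Psi^*=O(n)$. This is the censored-data counterpart, for nested models, of the Gaussian theorem of Bellec and Yang (2020).

2. Theorem 1 implies a bound of the form of Eq. 1 under each set of assumptions of Plancade (2011), by Eq. 4 and Remark 1. For her non nested collections, one takes $\Delta_m=\sqrt{D_m}+O(1)$. The finitely many $n$ with $nF_0<c_0\ln n$ only affect $C'$ (see Eq. 11).

3. In Eq. 1, the bound on the excess over the optimal risk is of order $d_m^2+D_m/n$. Both terms have disappeared in Eq. 8. For instance, any $M$ models can be combined at a cost $C\nu(1+\ln M)/(nF_0)$, whatever their dimensions.

## 4 Data-driven estimators

Only $\hat\lambda^{(2)}$ depends on unknown quantities, namely $F_0$ and $\nu$. We replace them by estimators, and then let the data choose the interval of estimation.

### 4.1 Estimators of $F_0$ and $\nu$

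We estimate $F_0$ by $F_n(a)$. For $\nu$ we use a histogram, as in Plancade (2011). Fix $\alpha\in(0,1)$, divide $A$ into $D=\lfloor n^\alpha\rfloor$ intervals $I_l$ of equal length, and set
$$\hat\nu=\max_l\frac{\sum_i\delta_i\mathbb 1_{I_l}(T_i)}{n\int_{I_l}F_n},\qquad \nu_D=\max_l\frac{\int_{I_l}\lambda F}{\int_{I_l}F}.$$

### 4.2 Data-driven estimator

If $F_n(a)=0$ or $\hat\nu=0$, let $\tilde\lambda=0$. Otherwise, let $\hat L$ and $\hat B$ be the smallest elements of $\{2^r:r\in\mathbb Z\}$ such that
$$\hat L\ge24\hat\nu,\qquad \hat B\ge2\,\mathsf B(\hat L,F_n(a)).$$
Enter each model three times in the collection, with weight $\Delta_m+\ln3$ and with the sets $A_m$ of Eq. 7 for $L=\hat L$, $\hat L/2$ and $\hat L/4$. Let $\tilde\lambda$ be the estimator of Sect. 3.2 for this collection, with $B=\hat B$.

### 4.3 Data-driven interval

Here all norms are taken over $\mathbb R_+$, and the functions of $S_m$ are supported on $[0,a_m]$, with $a_0=0$. The weights are those of $\mathbf A_{\rm mod}^{(2)}$, and $B$ is a given positive number. The estimator $f_m$ is built on $A=A_m=[0,a_m]$. Let $\hat J$ consist of 0 and of the indices $m$ such that
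$$nF_n(a_m)\ge2c_0\ln n\quad\text{and}\quad \sup_xt(x)^2\le\tfrac12nB\|t\|_n^2\ \text{ for all }t\in S_m .$$
Let $\check\lambda$ be the estimator of Sect. 3.2 for the collection $\hat J$, with $\kappa$ and pen as in Eq. 7.

### 4.4 Results

**Theorem 2** *Assume $\mathbf A_{\rm frame}$, $\mathbf A_{\rm mod}^{(2)}$ and $\nu_D\ge\nu/2$. Then*
$$\mathbb E\|\tilde\lambda-\lambda\|^2\le\min_{m\in J}\Big\{\mathbb E\|\hat\lambda_m-\lambda\|^2+C\frac{B_2\Delta_m}n\Big\}+\frac{C'}n,$$
*where $C$ is numerical and $C'$ depends only on $(\nu,F_0,a,\alpha)$.*

*Remark 2* The condition $\nu_D\ge\nu/2$ follows from condition (14) of Plancade (2011). By the Lebesgue differentiation theorem, it holds for large $n$ for every $\lambda$ satisfying $\mathbf A_{\rm frame}$, continuous or not.

**Theorem 3** *In the setting of Sect. 4.3, assume only that $\lambda\le B$ on $\mathbb R_+$. Let $J^-$ be the set of $m$ such that $nF(a_m)\ge3c_0\ln n$ and $\sup\Phi_m\le nB/4$. Then*
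$$\mathbb E\|\check\lambda-\lambda\|^2\le\inf_{m\in J^-}\Big\{\Big(1+\frac C{nF(a_m)}\Big)R_m+\frac{CB}n\Big(\Delta_m+\ln\frac e{F(a_m)}\Big)\Big\}.$$

The factor in front of $R_m$ is at most $1+C/\ln n$, for every censoring distribution.

## 5 Examples

### 5.1 Regular collections

Consider the dyadic histograms, or the spaces spanned by the first functions of the cosine basis, with dimensions up to $n$. Then $\Psi^*\le2n/a$, and for $nF_0\ge c_0\ln n$,
$$\mathbb E\|\hat\lambda^{(1)}-\lambda\|^2-\min_m\mathbb E\|\hat\lambda_m-\lambda\|^2\le C\,\frac{\nu+1/a}{nF_0}.$$
No smoothness is needed. By comparison, the excess allowed by Eq. 1 on a Hölder class of order $\beta$ is as large as the minimax risk $n^{-2\beta/(2\beta+1)}$.

In the next two examples, $a=1$, $C_i=2$ and the hazard rates equal 1 beyond $a$. We use the classical expression $\int(\lambda\ln(\lambda/\lambda')-\lambda+\lambda')F$ of the Kullback divergence between the laws of $O_1$ under $\lambda$ and $\lambda'$. It is at most $\int(\lambda-\lambda')^2/\lambda'$. The testing bounds that we use are in Tsybakov (2009, Chap. 2).

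### 5.2 The weights cannot be removed

**Proposition 5.1** *There is a numerical constant $M_0$ such that, for $M_0\le M\le e^n$, one can find $M$ models of dimension 1 for which every estimator $\bar\lambda$ satisfies*
$$\sup_{1\le\lambda\le2}\big\{\mathbb E\|\bar\lambda-\lambda\|^2-\min_mR_m\big\}\ge c\,\frac{\ln M}n .$$

*Proof* Let $E_m$ be the set of points of $[0,1]$ whose $m$th binary digit is 1, and $h^2=\ln M/(4n)$. Let $S_m$ be spanned by $\mu_m=1+h\mathbb 1_{E_m}$. The squared Lebesgue distances between the $\mu_m$ equal $h^2/2$. The divergence between the laws of the sample under $\mu_m$ and under the constant hazard 1 is at most $(\ln M)/4$.

By Fano's lemma, for $M\ge16$ there is an $m$ such that, under $\mu_m$, $\int_A(\bar\lambda-\mu_m)^2\ge h^2/8$ with probability at least $1/2$. Since $F\ge e^{-2}$, the risk is at least $e^{-2}h^2/16$. On the other hand, $R_m\le4/n$ by Eq. 4. ∎

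This matches Theorem 1 with $\Delta_m=1+\ln M$.

### 5.3 Selecting one model is not enough

The suboptimality of selection is a classical phenomenon in aggregation (Juditsky et al. 2008). Here it takes the following form.

**Proposition 5.2** *Let $S_1$ and $S_2$ be spanned by $\mathbb 1_{[0,1/2)}$ and $\mathbb 1_{[1/2,1]}$. For large $n$, every estimator $\bar\lambda$ with values in $S_1\cup S_2$ satisfies*
$$\sup_{\lambda\le3}\big\{\mathbb E\|\bar\lambda-\lambda\|^2-\min_mR_m\big\}\ge c/\sqrt n .$$

*Proof* Let $\lambda=1$ on $[0,1/2)$ and $\lambda=p$ on $[1/2,1]$. Then $d_1^2=e^{-1/2}p(1-e^{-p/2})$ and $d_2^2=1-e^{-1/2}$. These are equal at some $p_0\in(1,2)$. At $p=p_0\pm1/(2\sqrt n)$, the difference $d_1^2-d_2^2$ has opposite signs and modulus at least $c/\sqrt n$.

The divergence between the two laws of the sample is at most 2. Under one of them, $\bar\lambda$ therefore lies in the worse model with probability at least $e^{-2}/4$. Its risk is then at least $\min_m d_m^2+c/\sqrt n$, whereas $R_m\le d_m^2+C/n$. ∎

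In particular, no choice of penalty gives the bound of Theorem 1 for $\hat\lambda_{\hat m}$.

## 6 Proof of Theorem 1

Throughout this section $nF_0\ge c_0\ln n$, and $\nu$ is used only as an upper bound for $\lambda$. Let
$$u^\sigma=\frac{F_\sigma}F-1,\qquad u=\frac{F_n}F-1=\frac{u^\sigma+u^{-\sigma}}2,\qquad\eta=\frac1{12},\qquad\omega=\frac1{nF_0}.$$
Set $\Omega_\sigma=\{\sup_A|u^\sigma|\le\eta\}$ and $\Omega=\bigcap_\sigma\Omega_\sigma$. For a fixed index $o\in J$, let
$$\rho^2=\operatorname{av}_\sigma\|u^\sigma f_o^\sigma\|^2,\qquad\Gamma_o=\|f_o-\lambda\|^2+8\|uf_o\|^2+2\rho^2 .$$
The proof rests on three propositions.

**Proposition 6.1** *For every $i$, $P[\Omega^c\mid O_i]\le n^{-6}$ almost surely.*

**Proposition 6.2** *Let $B\ge\nu$ be such that $\Phi_m\le nB$ on $A_m$ for every $m$. Assume one of the following:*

1. *the models are nested, $A_m=A$, $\kappa=\infty$ and $\mathrm{pen}=0$;*
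2. *$\kappa$ and $\mathrm{pen}$ are given by Eq. 7, with $\sum_me^{-\Delta_m}\le1$.*

*Then there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le CB/n$ such that, on $\Omega$, every $\theta$ with $G(\theta,o)\le0$ satisfies*
$$\|f_\theta-\lambda\|^2\le\Gamma_o+\mathrm{pen}(o)+\Xi .$$

**Proposition 6.3** *If $A_o=A$, or if $A_o=\{\Psi_o\le nL\}$ with $L\ge8\nu$, then*
$$\mathbb E[\Gamma_o\mathbb 1_\Omega]\le(1+C\omega)R_o+\frac{C\nu}n\ln\frac1{F_0}.$$
*Moreover, $\mathbb E\|\hat\lambda_o-\lambda\|^2\ge(1-C\omega)R_o$.*

We shall use the vectors
$$\ell_{m,i}=\delta_i\mathbb 1_{A_m}(T_i)\sum_l\phi_l^m(T_i)\,\phi_l^m,\qquad \ell_m^\sigma=\frac1k\sum_{i\in I(\sigma)}\ell_{m,i}.$$
When $F_\sigma(a)>0$, the normal equations for $f_m^\sigma$ read
$$f_m^\sigma=\ell_m^\sigma-P_m(u^\sigma f_m^\sigma). \tag{10}$$

### 6.1 Proof of Theorem 1

Proposition 6.2 applies with $B=B_1$ for $j=1$, and with $B=\mathsf B(8\nu,F_0)\le8B_2$ for $j=2$. In both cases $\|\ell_{m,i}\|^2\le nB$. If $F_\sigma(a)>0$, then $F_\sigma\ge F/k$ on $A$, so
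$$\|f_m^\sigma\|^2/k\le\|f_m^\sigma\|_\sigma^2=\langle\ell_m^\sigma,f_m^\sigma\rangle\le\sqrt{nB}\,\|f_m^\sigma\|.$$
Hence, for every sample and every $\theta$,
$$\|f_\theta\|^2\le n^3B. \tag{11}$$
By Proposition 6.1, the event $\Omega^c$ contributes at most $CB/n$ to the risk. Propositions 6.2 and 6.3 then give Eq. 9, since $o$ is arbitrary.

Let $r_m$ denote either $R_m$ or $\mathbb E\|\hat\lambda_m-\lambda\|^2$. As $c_0$ is large, Proposition 6.3 gives $R_m\le(1+C\omega)r_m$, so Eq. 9 holds with $r_m$. If $m$ minimises $r_m+CB_j\Delta_m/n$, comparison with $S_0$ gives $r_m\le\nu+CB_j/n$. Thus $\omega r_m\le C(\nu/F_0+B_j)/n$, and Eq. 8 follows. ∎

### 6.2 Proof of Proposition 6.1

The process $(Y_i(x)/F(x))_{x\in A}$ is a left-continuous martingale in its natural filtration. Hence $u^\sigma$ is a martingale, and its terminal value is determined by the binomial variable $kF_\sigma(a)$. Doob's inequality for $\exp(\pm su^\sigma)$, with the Chernoff choice of $s$, gives
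$$P\big[\sup\nolimits_A|u^\sigma|>\eta/2\big]\le2e^{-ckF_0}.$$
Replacing $O_i$ by an independent copy changes each $u^\sigma$ by at most $1/(kF_0)\le\eta/2$. Therefore $P[\Omega^c\mid O_i]\le4ne^{-ckF_0}\le n^{-6}$. ∎

### 6.3 Proof of Proposition 6.2

Write $g_m=f_m-f_o$ and $g^\sigma_m=f^\sigma_m-f_o^\sigma$. Steps 1 and 2 take place on $\Omega$.

*Step 1: the gain from mixing.* We have
$$\|f_\theta-\lambda\|^2-\|f_o-\lambda\|^2=\sum_m\theta_m\big\{\|f_m\|^2-\|f_o\|^2-2\langle g_m,\lambda\rangle-\|f_m-f_\theta\|^2\big\}.$$
Add $-G(\theta,o)\ge0$ to the right-hand side. Use $|u|\le\eta$ and the identity
$$\|f_\theta-f_o\|^2+\sum_m\theta_m\|f_m-f_\theta\|^2=\sum_m\theta_m\|g_m\|^2 .$$
The result is at most the $\theta$-average of
$$-\langle ug_m,g_m+2f_o\rangle-\frac{1-\eta}2\|g_m\|^2+2\operatorname{av}_\sigma\big(N_{-\sigma}([g_m^\sigma]_\kappa)-\langle g_m^\sigma,\lambda\rangle\big)+\mathrm{pen}(o)-\mathrm{pen}(m).$$
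The first term is at most $(\eta+1/8)\|g_m\|^2+8\|uf_o\|^2$. Consequently,
$$\begin{aligned}\|f_\theta-\lambda\|^2\le{}&\|f_o-\lambda\|^2+8\|uf_o\|^2+\mathrm{pen}(o)\\&+\max_m\Big\{2\operatorname{av}_\sigma\big(N_{-\sigma}([g_m^\sigma]_\kappa)-\langle g_m^\sigma,\lambda\rangle\big)-\tfrac14\|g_m\|^2-\mathrm{pen}(m)\Big\}.\end{aligned} \tag{12}$$

*Step 2: comparison of $g_m$ with the $g_m^\sigma$.* Let $W_{m,i}=\ell_{m,i}-\ell_{o,i}$, $w_m^\sigma=\ell^\sigma_m-\ell^\sigma_o$, and
$$w_m=\frac1n\sum_{i=1}^nW_{m,i},\qquad q_m=\frac1{n^2}\sum_{i=1}^k\|W_{m,2i}-W_{m,2i-1}\|^2,\qquad\zeta_m=\big(q_m-15\|w_m\|^2\big)_+ .$$
Since $w_m^\sigma=w_m+n^{-1}\sum_{i\le k}\sigma_i(W_{m,2i}-W_{m,2i-1})$, Eq. 5 gives
$$\operatorname{av}_\sigma\|w_m^\sigma\|^2=\|w_m\|^2+q_m\le16\|w_m\|^2+\zeta_m .$$
By Eq. 10,
$$\|g_m^\sigma-w_m^\sigma\|\le\|u^\sigma f_m^\sigma\|+\|u^\sigma f_o^\sigma\|\le\eta\|g_m^\sigma\|+2\|u^\sigma f_o^\sigma\| .$$
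The last term involves only the model $o$. This is why the random Gram matrices require no condition on the other models.

Put $\gamma_m^2=\operatorname{av}_\sigma\|g_m^\sigma\|^2$. The last two displays yield
$$\gamma_m\le4\|w_m\|+\sqrt{\zeta_m}+\eta\gamma_m+2\rho,\qquad\|w_m\|\le\|g_m\|+\eta\gamma_m+2\rho .$$
As $5\eta\le1/2$, we get $\gamma_m^2\le192\|g_m\|^2+1200\rho^2+12\zeta_m$. With $\epsilon=1/800$, this implies
$$\tfrac14\|g_m\|^2\ge\epsilon\gamma_m^2-2\rho^2-\zeta_m/64 .$$
Define
$$U_m^\sigma=2N_{-\sigma}([g_m^\sigma]_\kappa)-2\langle g_m^\sigma,\lambda\rangle-\epsilon\|g_m^\sigma\|^2,\qquad \Xi=\mathbb 1_\Omega\max_m\Big(\operatorname{av}_\sigma U_m^\sigma+\frac{\zeta_m}{64}-\mathrm{pen}(m)\Big)_+ .$$
Then Eq. 12 gives the announced inequality, and it remains to bound $\mathbb E\,\Xi$.

We have $\|\ell_{m,i}\|^2\le nB$ and, by Eq. 3, $\mathbb E\langle\ell_{m,i},t\rangle^2\le\nu\|P_mt\|^2\le B\|t\|^2$. Thus Lemma 8.1 applies to $(W_{m,i})_i$ with $b=4B$. Writing $s_m=\mathbb Eq_m$, each of the inequalities
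$$q_m\le2s_m+4bx/n,\qquad\|w_m\|^2\ge s_m/5-2bx/n \tag{13}$$
holds with probability at least $1-e^{-x}$.

*Step 3: arbitrary models.* By Eq. 13, $P[\zeta_m>96Bx/n]\le2e^{-x}$.

Now condition on the half-sample $I(\sigma)$, so that $g=g_m^\sigma$ is fixed. We use Eq. 3, the bound $e^y-1\le y+y^2$ for $|y|\le1$, and $|[g]_\kappa-g|\le g^2/(4\kappa)$. The conditional expectation of $\exp(kN_{-\sigma}([g]_\kappa)/\kappa)$ is at most
$$\exp\big(k\langle e^{[g]_\kappa/\kappa}-1,\lambda\rangle\big)\le\exp\Big(\frac k\kappa\Big(\langle g,\lambda\rangle+\frac{5\nu}{4\kappa}\|g\|^2\Big)\Big).$$
Since $5\nu/(4\kappa)\le\epsilon/2$, we obtain $\mathbb E\exp(nU_m^\sigma/(8000B))\le1$. By Jensen's inequality, the same holds for $\operatorname{av}_\sigma U_m^\sigma$. Hence
$$P\big[\operatorname{av}_\sigma U_m^\sigma+\zeta_m/64>10^4Bx/n\big]\le3e^{-x}.$$
Replace $x$ by $x+\Delta_m$ and sum over $m$. This gives $P[\Xi>10^4Bx/n]\le3e^{-x}$, which proves case 2.

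*Step 4: nested models, the terms $\zeta_m$.* Here $W_{m,i}=(P_m-P_o)\ell_{\bar m,i}$. On either side of $o$, the operators $\pm(P_m-P_o)$ are orthogonal projections on spaces that grow as $m$ moves away from $o$. So $q_m$, $s_m$ and $\|w_m\|$ do not decrease as $m$ moves away from $o$.

Fix one side and an integer $l\ge0$. Consider the indices on this side with $l\le ns_m/b<l+1$, if there are any. Let $m^-$ be the nearest to $o$ and $m^+$ the farthest. By Eq. 13, with probability at least $1-2e^{-x}$, all these indices satisfy
$$q_m-15\|w_m\|^2\le q_{m^+}-15\|w_{m^-}\|^2\le(2-l+34x)\,b/n .$$
The maximum of $\zeta_m$ over them therefore has expectation at most $Ce^{-l/34}b/n$. Summing over $l$ and over the two sides gives $\mathbb E\max_m\zeta_m\le CB/n$.

*Step 5: nested models, the terms $U_m^\sigma$.* Condition on a half-sample $I(\sigma)$ for which $\Omega_\sigma$ holds. The function $f_m^\sigma$ is the $\|\cdot\|_\sigma$-projection of $f_{\bar m}^\sigma$ on $S_m$. Hence $\tau_m=\|f_m^\sigma\|_\sigma^2$ is non decreasing, and
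$$\|f_m^\sigma-f_{m'}^\sigma\|_\sigma^2=|\tau_m-\tau_{m'}|.$$
Let $Z_m=N_{-\sigma}(f_m^\sigma)-\langle f_m^\sigma,\lambda\rangle$. For $t\in S_{\bar m}$, the variable $\delta_1t(T_1)$ has variance at most $B\|t\|^2$ and modulus at most $\sqrt{nB}\|t\|$. So the mean of $k$ copies has fourth central moment at most $(3/k^2+4n/k^3)B^2\|t\|^4$. It follows that, conditionally,
$$\mathbb E|Z_m-Z_{m'}|^4\le C\big(B|\tau_m-\tau_{m'}|/n\big)^2 .$$
Let $Z^*(r)=\max\{|Z_m-Z_o|:|\tau_m-\tau_o|\le r\}$. Theorem 4, applied on both sides of $o$, gives $\mathbb EZ^*(r)^4\le C(Br/n)^2$.

Now $U_m^\sigma\le2|Z_m-Z_o|-\epsilon|\tau_m-\tau_o|/2$. Take $r_l=2^lB/n$, and use $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$. We get
$$\mathbb E\max_mU_m^\sigma\le2\,\mathbb EZ^*(r_0)+\sum_{l\ge1}\mathbb E\big(2Z^*(r_l)-\epsilon r_l/4\big)_+\le\frac{CB}n\sum_{l\ge0}2^{-l}.$$
Finally, $\max_mU_m^\sigma\ge U_o^\sigma=0$, so
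$$\Xi\le\operatorname{av}_\sigma\big(\mathbb 1_{\Omega_\sigma}\max_mU_m^\sigma\big)+\max_m\zeta_m .$$
Together with Step 4, this proves case 1. ∎

### 6.4 Proof of Proposition 6.3

We drop the index $o$ from $P,\phi_l,\Phi,\ell_i,f,f^\sigma,d,V$, and write $A'=A\setminus A_o$. For $s\in L^2(A)$, let $H_i(s)=P(Y_is/F)$. Then
$$\mathbb EH_i(s)=Ps,\qquad\mathbb E\|H_i(s)\|^2\le\int_As^2dx\le\|s\|^2/F_0. \tag{14}$$

*Step 1: expansion.* Let $t=P(\lambda\mathbb 1_{A_o})$ and $\beta=t-\lambda_o$. The vectors $\xi_i=\ell_i-H_i(t)$ are centred. Let $z^\sigma$ and $z$ be their means over $I(\sigma)$ and over the whole sample, and put
$$v=\mathbb E\|\xi_1\|^2,\qquad y=z+\beta,\qquad r=\mathbb E\|y\|^2=v/n+\|\beta\|^2 .$$
On $\Omega$, Eq. 10 shows that $e^\sigma=f^\sigma-t$ satisfies $e^\sigma=z^\sigma-P(u^\sigma e^\sigma)$. Since $|u^\sigma|\le\eta$, it follows that
$$\|u^\sigma e^\sigma\|\le2\|u^\sigma z^\sigma\|,\qquad f-\lambda_o=y-\operatorname{av}_\sigma P(u^\sigma e^\sigma). \tag{15}$$
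Expand the square, and use $\langle y,u^\sigma e^\sigma\rangle=\langle y,u^\sigma z^\sigma\rangle-\langle u^\sigma y,P(u^\sigma e^\sigma)\rangle$. On $\Omega$,
$$\Big|\,\|f-\lambda_o\|^2-\|y\|^2+2\operatorname{av}_\sigma\langle y,u^\sigma z^\sigma\rangle\Big|\le\operatorname{av}_\sigma\big(\|u^\sigma y\|^2+8\|u^\sigma z^\sigma\|^2\big). \tag{16}$$

*Step 2: moments.* For each $x$, the pairs $(Y_i(x)/F(x)-1,\ \xi_i(x))$ are i.i.d. and centred. The first coordinate has modulus at most $1/F_0$ and variance at most $1/F(x)$. Expanding the sums and integrating in $x$ gives, for every deterministic $s$,
$$\mathbb E\|u^\sigma z^\sigma\|^2\le\frac v{k^3F_0^2}+\frac{3v}{k^2F_0},\qquad\mathbb E\|u^\sigma z^{-\sigma}\|^2\le\frac v{k^2F_0},\qquad\mathbb E\|u^\sigma s\|^2\le\frac1k\int_As^2dx. \tag{17}$$
As $z=(z^\sigma+z^{-\sigma})/2$, the right-hand side of Eq. 16 has expectation at most $C\omega r$.

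In the expansion of $\mathbb E\langle y,u^\sigma z^\sigma\rangle$, only the terms whose indices all coincide remain. Therefore
$$|\mathbb E\langle y,u^\sigma z^\sigma\rangle|\le\frac v{2k^2F_0}+\frac{\|\beta\|\sqrt v}{k\sqrt{F_0}}\le4\omega\frac vn+\frac{\|\beta\|^2}2. \tag{18}$$
By Proposition 6.1, $\mathbb E[\mathbb 1_{\Omega^c}\|\xi_i\|^2]\le vn^{-6}$. Convexity and $|u^\sigma|\le1/F_0$ then give
$$\mathbb E\big[\mathbb 1_{\Omega^c}\big(\|y\|^2+|\langle y,u^\sigma z^\sigma\rangle|\big)\big]\le Crn^{-5}/F_0\le C\omega r. \tag{19}$$
Since $\|f-\lambda\|^2=d^2+\|f-\lambda_o\|^2$, Eqs. 16–19 show that
$$\mathbb E[\mathbb 1_\Omega\|f-\lambda\|^2]\le d^2+r+\|\beta\|^2+C\omega r .$$

For the other two terms of $\Gamma_o$, write
$$f^\sigma=\lambda+(\lambda_o-\lambda)+\beta+e^\sigma,\qquad f=\lambda+(\lambda_o-\lambda)+y-\operatorname{av}_\sigma P(u^\sigma e^\sigma).$$
Equations 15 and 17, together with $u=(u^\sigma+u^{-\sigma})/2$ and $|u|\le\eta$ on $\Omega$, give
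$$\mathbb E\big[\mathbb 1_\Omega(\|uf\|^2+\rho^2)\big]\le C\omega(d^2+r)+\frac Cn\int_A\lambda^2dx .$$
By Eq. 3, we conclude that
$$\mathbb E[\Gamma_o\mathbb 1_\Omega]\le(1+C\omega)\Big(d^2+\frac vn+2\|\beta\|^2\Big)+\frac{C\nu}n\ln\frac1{F_0}. \tag{20}$$
If $A_o=A$, then $\beta=0$ and $v=V$, and the first claim follows.

*Step 3: the discarded deaths.* We show that the variance saved on $A'$ pays for the additional bias. The process $M(x)=\delta_1\mathbb 1_{\{T_1\le x\}}-\int_0^xY_1\lambda$ is a martingale with predictable variation $\int_0^xY_1\lambda$ (Andersen et al. 1993). For Borel sets $E\subset A$, put $M_E=\sum_l\phi_l\int_E\phi_l\,dM$. Then
$$\mathbb E\langle M_E,M_{E'}\rangle=\int_{E\cap E'}\Phi\lambda F,\qquad V=\mathbb E\|M_A+H_1(\lambda-\lambda_o)\|^2 .$$
With Eq. 14, $\int\Phi F=D_o$ and $\int\lambda F\le1$, this proves Eq. 4.

Let $h=\int_{A'}\Phi\lambda F$ and $\chi=\|\lambda\mathbb 1_{A'}\|^2$. We have $\|\beta\|^2\le\chi$. Also $h\ge8n\chi$, because $\Phi\ge\Psi_o>8n\nu$ on $A'$. Set $\xi'=M_{A_o}+H_1(\lambda-\lambda_o)$. Since $M_{A_o}$ and $M_{A'}$ are orthogonal,
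$$V=\mathbb E\|\xi'\|^2+h+2\,\mathbb E\langle M_{A'},H_1(\lambda-\lambda_o)\rangle\ge\mathbb E\|\xi'\|^2+h/2-2d^2/F_0 .$$
Moreover, $\xi_1=\xi'-H_1\big(\lambda\mathbb 1_{A'}-P(\lambda\mathbb 1_{A'})\big)$. By Eq. 14,
$$v\le(1+\omega)\,\mathbb E\|\xi'\|^2+(1+\omega^{-1})\chi/F_0\le(1+\omega)(V+2d^2/F_0)-h/2+2n\chi .$$
Hence $v/n+2\|\beta\|^2\le(1+\omega)(V/n+2\omega d^2)$. Inserting this in Eq. 20 completes the proof of the first claim.

*Step 4: the full-sample estimator.* Take $A_o=A$, so that $y=z$ and $v=V$. On $\Omega$, the error $e=\hat\lambda_o-\lambda_o$ satisfies $e=z-P(ue)$. The computation leading to Eq. 16 gives
$$\|\hat\lambda_o-\lambda\|^2\ge d^2+\|z\|^2-2\langle z,uz\rangle-9\|uz\|^2 .$$
Equations 17–19 hold for the whole sample in place of $I(\sigma)$, by the same expansions. They bound each of
$$\mathbb E\|uz\|^2,\qquad|\mathbb E\langle z,uz\rangle|,\qquad\mathbb E\big[\mathbb 1_{\Omega^c}(\|z\|^2+|\langle z,uz\rangle|)\big]$$
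by $C\omega V/n$. Integrating over $\Omega$, whose probability is at least $1-\omega$, proves the second claim. ∎

## 7 Proofs of Theorems 2 and 3

### 7.1 Proof of Theorem 2

If $F_n(a)>0$, then $\hat\nu\le nD/a$. So, whenever $\hat L$ is defined, $\hat L\le48n^2/a$, and $\Phi_m\le n\hat L/F_0$ on all the sets $A_m$ in use. The argument of Eq. 11 shows that, for every sample,
$$\|\tilde\lambda-\lambda\|^2\le96n^5/(aF_0)+2\nu. \tag{21}$$
This settles the case $nF_0<c_0\ln n$, in which $n$ is bounded in terms of $F_0$. Assume now that $nF_0\ge c_0\ln n$.

The number of observed deaths in $I_l$ is binomial. Its mean is at most $\mu_l=n\nu\int_{I_l}F$, and $\mu_l\ge n\nu aF_0/D$. Let $\Omega'$ be the part of $\Omega$ on which each of these numbers is within $\mu_l/8$ of its mean. By Bernstein's inequality,
$$P[(\Omega')^c]\le n^{-6}+2D\exp(-c\nu aF_0n^{1-\alpha}).$$
By Eq. 21, this event contributes at most $C'/n$ to the risk.

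On $\Omega'$, the condition $\nu/2\le\nu_D\le\nu$ gives
$$\frac\nu3\le\frac{3\nu}{8(1+\eta)}\le\hat\nu\le\frac{9\nu}{8(1-\eta)}\le\frac{4\nu}3 .$$
Let $L^*$ be the smallest element of $\{2^r:r\in\mathbb Z\}$ with $L^*\ge8\nu$. Then, on $\Omega'$,
$$\hat L\in\{L^*,2L^*,4L^*\},\qquad\mathsf B(\hat L,F_0)\le\hat B\le5\,\mathsf B(\hat L,F_0)\le320B_2 .$$
So $(\hat L,\hat B)$ belongs to a deterministic set of at most nine pairs.

Fix $m$. For each of these pairs, case 2 of Proposition 6.2 applies, and the collection contains the same element $o=(S_m,\{\Psi_m\le nL^*\})$. Therefore, on $\Omega'$,
$$\|\tilde\lambda-\lambda\|^2\le\Gamma_o+CB_2(\Delta_m+1)/n+\sum_{(L,B)}\Xi_{L,B},$$
where the sum has expectation at most $CB_2/n$. We conclude with Proposition 6.3, as in Sect. 6.1. ∎

### 7.2 Proof of Theorem 3

Fix $o\in J^-$. Let $a^+$ be the largest $a_m$ with $nF(a_m)\ge c_0\ln n$, and
$$J^+=\{m:a_m\le a^+,\ \sup\Phi_m\le nB\}.$$
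Let $\Omega''$ be the intersection of the event $\Omega$ for the interval $[0,a^+]$ with the event
$$\{nF_n(a_m)<2c_0\ln n\ \text{ whenever }a_m>a^+\}.$$
The latter only involves the smallest $a_m>a^+$. Proposition 6.1 and the Chernoff bound thus give $P[(\Omega'')^c]\le2n^{-6}$.

On $\Omega''$ we have $J^-\subset\hat J\subset J^+$. Hence $\hat\theta$, extended by zero, is a probability vector on $J^+$ with $G(\hat\theta,o)\le0$. Apply Proposition 6.2 to the deterministic collection $J^+$ on $[0,a^+]$, with $\nu=B$. Both $\check\lambda$ and $f_o$ vanish beyond $a^+$, so the resulting inequality also holds for the norm on $\mathbb R_+$.

The event $\Omega''$ is contained in the event $\Omega$ for the interval $[0,a_o]$. Apply Proposition 6.3 on that interval, and add $\int_{a_o}^\infty\lambda^2F$ to both sides. This bounds $\mathbb E[\mathbb 1_{\Omega''}\|\check\lambda-\lambda\|^2]$ as announced.

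It remains to treat the complement. If $m\in\hat J\setminus\{0\}$ and $F_\sigma(a_m)>0$, then $F\le nF_n$ and $F_n\le kF_\sigma$ on $[0,a_m]$. Thus
$$\|f_m^\sigma\|_n^2/k\le\|f_m^\sigma\|_\sigma^2=N_\sigma(f_m^\sigma)\le\sqrt{nB}\,\|f_m^\sigma\|_n,$$
and $\|\check\lambda\|^2\le n^4B$ for every sample. The event $(\Omega'')^c$ contributes at most $CB/n$. ∎

## 8 Appendix

The first statement is a particular case of Móricz (1976, Theorem 1).

**Theorem 4** *Let $t_0\le\dots\le t_p$, and let $Z_0,\dots,Z_p$ be random variables such that $\mathbb E|Z_i-Z_l|^4\le(t_i-t_l)^2$ for all $i,l$. Then $\mathbb E\max_i|Z_i-Z_0|^4\le C(t_p-t_0)^2$.*

The second is the dual form, given by Bobkov and Götze (1999), of the transportation inequality of Talagrand (1996).

**Theorem 5** *Let $Z$ be a standard Gaussian vector in a Euclidean space, and $\varphi$ a bounded continuous function. Then*
$$\mathbb E\exp\Big(\inf_y\big\{\varphi(y)+\tfrac12\|Z-y\|^2\big\}\Big)\le\exp\big(\mathbb E\varphi(Z)\big).$$

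The second inequality of the next lemma is a small-ball estimate. We prove it by the classical method of characteristic functions.

**Lemma 8.1** *Let $W_1,\dots,W_n$ be i.i.d. in a finite dimensional Euclidean space, with $n=2k$. Assume that $\|W_1\|^2\le nb$ and $\operatorname{Var}\langle W_1,t\rangle\le b\|t\|^2$ for all $t$. Let*
$$w=\frac1n\sum_{i=1}^nW_i,\qquad q=\frac1{n^2}\sum_{i=1}^k\|W_{2i}-W_{2i-1}\|^2,\qquad s=\mathbb Eq .$$
*Then, for every $x\ge0$,*
$$P[q>2s+4bx/n]\le e^{-x},\qquad P\big[\|w\|^2<s/5-2bx/n\big]\le e^{-x}.$$

*Proof* The variable $nq/(4b)$ is a sum of independent variables with values in $[0,1]$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(nq/(4b))\le\exp(ns/(2b))$. Markov's inequality gives the first bound.

Let $U=(W_1-W_2)/\sqrt{nb}$. Then
$$\|U\|\le2,\qquad\mathbb E\|U\|^2=2s/b,\qquad\mathbb E\langle U,t\rangle^2\le2\|t\|^2/n .$$
Put $h(t)=n\,\mathbb E\sin^2(\langle t,U\rangle/2)$. The characteristic function $\psi$ of $W_1/\sqrt{nb}$ satisfies $|\psi|^2=1-2h/n$. For a standard Gaussian vector $Z$ independent of the $W_i$,
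$$\mathbb E\exp\Big(-\frac{n\|w\|^2}{2b}\Big)=\mathbb E\,\psi(Z)^n\le\mathbb Ee^{-h(Z)} .$$
By Minkowski's inequality, $\sqrt h$ is Lipschitz with constant $1/\sqrt2$. Hence $h(y)\le2h(t)+\|t-y\|^2$ for all $t,y$. Theorem 5 with $\varphi=-h/2$ then gives $\mathbb Ee^{-h(Z)}\le\exp(-\mathbb Eh(Z)/2)$.

Finally, $1-e^{-y/2}\ge y/5$ on $[0,4]$, so
$$\mathbb Eh(Z)=\frac n2\,\mathbb E\big(1-e^{-\|U\|^2/2}\big)\ge\frac{ns}{5b}.$$
Thus $\mathbb E\exp(-n\|w\|^2/(2b))\le\exp(-ns/(10b))$, and Markov's inequality gives the second bound. ∎
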